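\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Limits of approximation by finite-rank\\
semiparametric families of bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how far the copulas $uv+\theta\phi(u)\phi(v)$ can be improved by allowing $n$ products of arbitrary univariate functions. Such copulas miss the maximum of Spearman's Rho by at most $n^{-2}$. For weighted versions of Rho, we show that the worst loss over all weights with values in $[-1,1]$ has exact order $1/(n\sqrt{\log n})$. This is also the exact order of the largest $L^1$ distance from a copula to the mixtures of $n$-term copulas. The rate $n^{-2}$ is recovered for stochastically increasing copulas, but no power better than $n^{-1}$ is guaranteed by quadrant dependence, function dependence, or tail and corner set monotonicity, even taken together.
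\end{abstract}

\section{Introduction}

By Sklar's Theorem \cite{SKLAR}, choosing a bivariate law with given continuous margins amounts to choosing a copula, and copulas described by a few univariate functions are especially easy to handle. In \cite{AG}, Amblard and Girard study the family $uv+\theta\phi(u)\phi(v)$. They translate symmetry and positive dependence into conditions on $\phi$, and they show that Spearman's Rho and the normalized volume $\sigma$ of \cite{SW} cannot exceed $3/4$. The bound on Rho persists with two different generators \cite{SL,BW}. To go further, one has to use a sum of $n$ products, that is, a copula of rank at most $n$. In \cite{AGM}, such copulas are shown to reach $\rho=1-1/n^2$ and are proposed for approximating other copulas. It is noticed there, and also in \cite{GR}, that a truncated expansion of a copula need not be a copula. In \cite{SC}, mixtures of $n$ product laws are used in optimal transport. For Lipschitz costs in dimension one, the upper bounds obtained on the loss are of order $n^{-1/2}$, and $n^{-1}$ when an optimal map exists.

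The rate $n^{-2}$ is a natural guess for approximation in normalized volume. It holds for the Fr\'echet bounds, and blending interpolation \cite{GORDON} gives it for every copula if the approximation is allowed to have negative mass. We show that nonnegativity costs almost a full power of $n$:
\begin{itemize}
\item Insert in Spearman's Rho a weight with values in $[-1,1]$. For the worst weight, which may depend on $n$, the gap between the maximum over all copulas and the supremum over copulas of rank at most $n$ has exact order $1/(n\sqrt{\log n})$. The lower bound holds for generators of arbitrary signs, and the upper bound is reached with mixtures of $n$ product laws.
\item For each $n\ge2$, some copula is therefore at a distance of order at least $1/(n\sqrt{\log n})$ from every copula of rank at most $n$. This order is exact when mixtures of such copulas are allowed, and exact up to a factor $\sqrt{\log n}$ otherwise.
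\item The eight concepts of positive dependence examined in \cite{AG} split into two groups. The worst distance has order $n^{-2}$ under two of them, and is $n^{-1+o(1)}$ under the six others. A single copula provides the lower bound for all six concepts and all large $n$.
\end{itemize}
The first result also gives the optimal worst-case rate of low-rank transport between uniform laws on $[0,1]$, for costs with bounded mixed derivative. To our knowledge, both the lower bound and the gain over $1/n$ are new.

Some ideas are borrowed. The lower bound uses a variant of the Fibonacci lattice, and a Riesz product with imaginary coefficients as in Hal\'asz's work on the $L^1$ discrepancy \cite{HALASZ}. The upper bound uses a multiscale form of the fact that an optimal plan lies locally on a curve where the mixed derivative of the cost does not vanish \cite{MPW}, followed by an adaptive subdivision in the manner of \cite{BS}.

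The families and their elementary bounds are presented in Section \ref{secdef}. The lattice copulas are built in Section \ref{secsym}. The exact rate is established in Section \ref{secass}, and Section \ref{secdep} deals with positive dependence.

\section{Definition and basic properties}
\label{secdef}

Let $I=[0,1]$ and let $\CC$ be the set of copulas on $I^2$. The probability measure with distribution function $C\in\CC$ is denoted by $\mu_C$. It gives no mass to horizontal or vertical lines, so boundaries of rectangles can be ignored. The letters $\kappa$ and $K$ stand for positive absolute constants, which may change from line to line.

For $n\ge1$, let $\CC_n$ be the set of copulas of the form
\begin{equation}
\label{defcop}
D(u,v)=uv+\sum_{i=1}^{n-1}\phi_i(u)\psi_i(v),
\end{equation}
where the $\phi_i$ and $\psi_i$ are arbitrary real functions. The family of \cite{AG} is contained in $\CC_2$. Let $\MM_n$ be the convex hull of $\CC_n$. Its elements are mixtures of any finite number of copulas (\ref{defcop}), each with its own generators. Finally, let $\CC_n^+$ be the set of copulas whose measure is a mixture of at most $n$ product probability measures. Then
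$$
\CC_n^+\subset\CC_n\subset\MM_n .
$$
Indeed, suppose that a copula is written $D(u,v)=\Phi(u)^T\Psi(v)$ with vectors in $\mathbb{R}^n$. We have $D(u,v)-uv=\Phi(u)^T[\mathrm{Id}-\Psi(1)\Phi(1)^T]\Psi(v)$, and the matrix in brackets annihilates $\Psi(1)\neq0$, so its rank is at most $n-1$.

The normalized volume between two graphs is $d(C,D)=12\iint_{I^2}|C-D|$. We define
$$
\sigma_n(C)=\inf_{D\in\CC_n}d(C,D),\qquad
\bar\sigma_n(C)=\inf_{D\in\MM_n}d(C,D)\le\sigma_n(C).
$$
Thus $\sigma_1$ is the coefficient $\sigma$ of \cite{SW,AG}.

\begin{ex}
\label{excheck}
Let $M(u,v)=\min(u,v)$. Since $D\le M$, we have $d(M,D)=6\,\mathbb{E}(U-V)^2$ when $(U,V)$ follows the copula $D$. The checkerboard copula $M_n\in\CC_n^+$, with density $n$ on the $n$ diagonal squares of side $1/n$, satisfies $d(M,M_n)=1/n^2$. The copula $M_2$ is the extremal copula of \cite{AG}, generated by $\min(u,1-u)$.
\end{ex}

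The next proposition records what classical interpolation gives \cite{LMT,GORDON}.

\begin{prop}
\label{propbasic}
Let $C\in\CC$ and $n\ge1$.
\begin{description}
\item[(i)] $\sigma_n(C)\le2/n$.
\item[(ii)] There is a function $B$ of the form (\ref{defcop}), equal to $C$ on the boundary of $I^2$ but not necessarily a copula, such that $d(C,B)\le12/n^2$.
\end{description}
\end{prop}
\noindent{\bf Proof: }
Let $\mathcal{I}_1$ and $\mathcal{I}_2$ be the piecewise linear interpolations in $u$ and in $v$ at the nodes $i/m$, $0\le i\le m$.
\begin{description}
\item[(i)] Take $m=n$. The measure of $\mathcal{I}_1C$ is a product on each of $n$ vertical strips, so $\mathcal{I}_1C\in\CC_n^+$. The function $C(\cdot,v)$ is nondecreasing and $1$-Lipschitz. Hence $|C-\mathcal{I}_1C|\le s(1-s)/n$ when $u$ has relative position $s\in I$ between two consecutive nodes. It remains to integrate.
\item[(ii)] Take $m=\lceil n/2\rceil$ and $B=\mathcal{I}_1C+\mathcal{I}_2(C-\mathcal{I}_1C)$. Then $B-uv$ is a sum of $2(m-1)\le n-1$ products. If $(u,v)$ has relative position $(s,t)$ in a cell $R$ of the grid,
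$$
(C-B)(u,v)=\int_R(\mathbf{1}_{x\le u}-s)(\mathbf{1}_{y\le v}-t)\,d\mu_C(x,y).
$$
This vanishes on the boundary of $R$, and $\iint_R|C-B|\le\mu_C(R)/(4m^2)$. Summing over the cells gives the result.\hfill$\Box$
\end{description}

In our lower bounds, the rank enters only through the following observation.

\begin{prop}
\label{proptrace}
Let $(T_i)$ and $(T'_i)$, $1\le i\le N$, be two families of nonoverlapping intervals of length $h$ in $I$. For all $D\in\MM_n$,
$$
\sum_{i=1}^N\mu_D(T_i\times T'_i)\le nh .
$$
\end{prop}
\noindent{\bf Proof: }
By linearity, we may assume $D\in\CC_n$. The matrix with entries $\mu_D(T_i\times T'_j)$ has rank at most $n$. It is nonnegative and its row sums are at most $h$. Therefore it has at most $n$ nonzero eigenvalues, counted with multiplicity, each of modulus at most $h$. Its trace is thus at most $nh$.\hfill$\Box$

\section{Lattice copulas and symmetry properties}
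\label{secsym}

Define $P_0=0$, $P_1=1$ and $P_{j+1}=4P_j+P_{j-1}$, so that $4P_j\le P_{j+1}\le5P_j$ for $j\ge1$. From now on, $L\ge4$ is an even integer and $N=P_L$. An induction on $j$ gives $N=P_jP_{L-j+1}+P_{j-1}P_{L-j}$, and therefore
\begin{equation}
\label{eqprod}
\frac{N}{P_jP_{L-j}}=4+\frac{P_{L-j-1}}{P_{L-j}}+\frac{P_{j-1}}{P_j}\in\left[4,\frac92\right],\qquad1\le j\le L-1.
\end{equation}
The linear forms $\ell_j(u,v)=P_ju+(-1)^jP_{L-j}v$, $0\le j\le L$, satisfy
\begin{equation}
\label{eqrec}
\ell_0=Nv,\qquad\ell_L=Nu,\qquad\ell_{j+1}=4\ell_j+\ell_{j-1}.
\end{equation}
Let $\Lambda\supset\ZZ^2$ be the lattice of points of $\mathbb{R}^2$ at which all the $\ell_j$ are integers. By (\ref{eqrec}), it suffices that two consecutive forms be integers. For $r>0$, put
$$
S_r=I^2\cap\left(\Lambda+[-r/N,r/N]^2\right),
$$
and let $H_L$ be the distribution function with density $N\mathbf{1}_{S_{1/2}}$.

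\begin{ex}
For $L=4$, the mass of $H_L$ lies on the $72$ squares of side $1/72$ centered at the points $(17i/72,i/72)$ modulo $1$.
\end{ex}

A copula is called exchangeable if its measure is invariant under $(u,v)\mapsto(v,u)$, and radially symmetric if it is invariant under $(u,v)\mapsto(1-u,1-v)$. It is jointly symmetric if it is invariant under each of the reflections $u\mapsto1-u$ and $v\mapsto1-v$.

\begin{prop}
\label{proplat}\hfill
\begin{description}
\item[(i)] $H_L$ is an exchangeable and radially symmetric copula.
\item[(ii)] For each integer $r\ge1$, $S_r$ is a union of $4r^2$ sets, each made of $N$ cells of the $N\times N$ grid, one in every row and every column. Consequently $\mu_D(S_r)\le4r^2n/N$ for all $D\in\MM_n$.
\item[(iii)] Let $t$ be an integer with $1\le t<L/2$, and let $x\in I^2$. If $\dist(\ell_j(x),\ZZ)<1/6$ for all $t\le j\le L-t$, then $x\in S_r$ with $r=5^{t-1}$.
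\item[(iv)] There is an exchangeable and jointly symmetric copula $H_L^*$ such that $\bar\sigma_n(H_L^*)\ge\bar\sigma_n(H_L)/4$ for all $n$.
\end{description}
\end{prop}
\noindent{\bf Proof: }
\begin{description}
\item[(i)] We have $\Lambda\subset N^{-1}\ZZ^2$, $\ell_1=u-P_{L-1}v$ and $\ell_{L-1}=P_{L-1}u-v$. Hence, modulo $1$, $\Lambda$ has exactly one point on each line $v=i/N$ and on each line $u=i/N$. The margins of $H_L$ are thus uniform. The symmetries follow from $\ell_j(v,u)=(-1)^j\ell_{L-j}(u,v)$ and $(1,1)-\Lambda=\Lambda$.
\item[(ii)] Take the traces on $I^2$ of the sets $\Lambda+(p,q)/N+[0,1/N]^2$, for integers $-r\le p,q<r$, and apply Proposition \ref{proptrace} to each of them.
\item[(iii)] For $t\le j\le L-t$, let $m_j$ be the integer nearest to $\ell_j(x)$. For $t<j<L-t$, the integer $m_{j+1}-4m_j-m_{j-1}$ has absolute value less than $1$ by (\ref{eqrec}), so it is zero. Extend $(m_j)$ to an integer sequence on $0\le j\le L$ by this recurrence. The point $z$ defined by $\ell_0(z)=m_0$ and $\ell_1(z)=m_1$ belongs to $\Lambda$, and $\ell_j(z)=m_j$ for all $j$. The numbers $\ell_j(x-z)$ obey the recurrence and are smaller than $1/6$ in absolute value for $t\le j\le L-t$. Each step outwards multiplies this bound by at most $5$. Thus $|\ell_0(x-z)|$ and $|\ell_L(x-z)|$ are at most $5^t/6<r$, and (\ref{eqrec}) concludes.
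\item[(iv)] If $(U,V)$ follows a copula $D$, let $\widetilde D$ be the copula followed by $(2\min(U,1-U),2\min(V,1-V))$. With $Z=D-uv$,
$$
\widetilde D(u,v)-uv=Z\!\left(\tfrac u2,\tfrac v2\right)-Z\!\left(1-\tfrac u2,\tfrac v2\right)-Z\!\left(\tfrac u2,1-\tfrac v2\right)+Z\!\left(1-\tfrac u2,1-\tfrac v2\right).
$$
This folding maps $\MM_n$ into itself and multiplies distances by at most $4$. Now let $(U,V)$ follow $H_L$. Using two independent fair coins, replace $U$ by $U/2$ or $1-U/2$, and $V$ by $V/2$ or $1-V/2$. The resulting copula $H_L^*$ has the required symmetries and folds onto $H_L$.\hfill$\Box$
\end{description}

\section{Measures of association}
\label{secass}

For $g\in L^2(I^2)$, the weighted Spearman's Rho is
$$
\rho_g(C)=12\iint_{I^2}g(u,v)\,(C(u,v)-uv)\,du\,dv .
$$
The usual Rho corresponds to $g=1$, and $\sigma(C)=\max_{|g|\le1}\rho_g(C)$. The part of the range of $\rho_g$ lost at its upper end by the family $\CC_n$ is
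$$
\delta_n(g)=\max_{C\in\CC}\rho_g(C)-\sup_{D\in\CC_n}\rho_g(D).
$$
The maximum exists because $\CC$ is compact for the uniform norm. The loss at the lower end is $\delta_n(-g)$. If $0\le g\le1$, the maximum is reached at $M$, and Example \ref{excheck} gives $\delta_n(g)\le n^{-2}$. Weights which change sign behave differently.

With $w(u,v)=\int_u^1\!\int_v^1g$, Fubini's theorem yields
\begin{equation}
\label{eqparts}
\rho_g(C)-\rho_g(D)=12\int w\,d(\mu_C-\mu_D),\qquad C,D\in\CC .
\end{equation}
The margins being equal, functions of $u$ alone or of $v$ alone may be added to $w$. In particular, (\ref{eqparts}) holds for every smooth $w$, with $g=\partial_{uv}w$.

\subsection{Lower bound}

\begin{theo}
\label{theolow}
For every even $L\ge250$, there is a trigonometric polynomial $g$ with $|g|\le1$ such that, for all $n\le N/16$ and all $D\in\MM_n$,
$$
\rho_g(H_L)-\rho_g(D)\ge\frac{1}{27N\sqrt L}.
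$$
\end{theo}
\noindent{\bf Proof: }
We first separate $\mu_{H_L}$ from $\mu_D$ by the nonnegative function
$$
W=\sum_{j=1}^{L-1}\frac{N}{P_jP_{L-j}}\sin^2(\pi\ell_j).
$$
Modulo $1$, a point drawn from $H_L$ is a point of $\Lambda$ plus a vector with independent centered coordinates of variance $1/(12N^2)$. From $|\sin x|\le|x|$, (\ref{eqprod}) and $P_j\le4^{j-L}N$, we get
\begin{equation}
\label{eqWH}
\int W\,d\mu_{H_L}\le\frac92\sum_{j=1}^{L-1}\frac{\pi^2(P_j^2+P_{L-j}^2)}{12N^2}\le\frac92\cdot\frac{\pi^2}{12}\cdot\frac2{15}<\frac12 .
\end{equation}
Outside $S_1$, Proposition \ref{proplat}{\bf(iii)} with $t=1$ shows that one of the squared sines is at least $1/4$, so that $W\ge1$. By Proposition \ref{proplat}{\bf(ii)},
\begin{equation}
\label{eqWD}
\int W\,d\mu_D\ge1-\frac{4n}{N}\ge\frac34 .
\end{equation}

We now modify $W$ slightly, so that its mixed derivative is bounded by a multiple of $N\sqrt L$. Let $\gamma=L^{-1/2}$ and
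$$
G=\operatorname{Im}\prod_{j=1}^{L-1}\left(1+\mathrm{i}\gamma(-1)^j\cos(2\pi\ell_j)\right).
$$
Then $|G|\le(1+\gamma^2)^{L/2}<2$. Expanding the product gives
$$
G=\gamma\sum_{j=1}^{L-1}(-1)^j\cos(2\pi\ell_j)+\sum_J\pm\,\gamma^{|J|}\,2^{-|J|}\sum_{e\in\{-1,1\}^J}\cos(2\pi\ell_e),
$$
where $J$ runs over the subsets of $\{1,\dots,L-1\}$ of odd size at least $3$, and $\ell_e=\sum_{j\in J}e_j\ell_j$. Write $\ell_e=h_eu+k_ev$, $p=\min J$ and $p+s=\max J$. The growth of $(P_j)$ implies
$$
|h_e|\ge\tfrac23P_{p+s}\ge\tfrac23\,4^sP_p,\qquad|k_e|\ge\tfrac23P_{L-p},
$$
and so $N/|h_ek_e|\le11\cdot4^{-s}$ by (\ref{eqprod}). For any form $\ell=hu+kv$, we have $\partial_{uv}\sin^2(\pi\ell)=2\pi^2hk\cos(2\pi\ell)$. Consequently
$$
G=\frac{\gamma}{2\pi^2N}\,\partial_{uv}(W+W'),\qquad
W'=\sum_J\pm\,\gamma^{|J|-1}2^{-|J|}\sum_e\frac{N}{h_ek_e}\sin^2(\pi\ell_e).
$$
The subadditivity of $|\sin|$ and the Cauchy--Schwarz inequality give
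$\sin^2(\pi\ell_e)\le(s+1)\sum_{j\in J}\sin^2(\pi\ell_j)$.
Moreover, a given $j$ belongs to at most $(s+1)2^s$ sets $J$ of diameter $s$. Since $\sum_{s\ge2}(s+1)^22^{-s}=9$, it follows that
$$
|W'|\le99\gamma^2\sum_{j=1}^{L-1}\sin^2(\pi\ell_j)\le\frac{25}{L}\,W\le\frac{W}{10}.
$$
Both measures being nonnegative, (\ref{eqWH}) and (\ref{eqWD}) entail
$$
\int(W+W')\,d(\mu_D-\mu_{H_L})\ge\frac9{10}\cdot\frac34-\frac{11}{10}\cdot\frac12=\frac18 .
$$
Take $g=-G/2$. By (\ref{eqparts}), $\rho_g(H_L)-\rho_g(D)\ge3\gamma/(8\pi^2N)$, and $8\pi^2/3<27$.\hfill$\Box$

\subsection{Upper bound}

The factor $\sqrt L$ in Theorem \ref{theolow} cannot be removed. The matching bound holds for all square integrable weights.

\begin{theo}
\label{theoup}
Let $g\in L^2(I^2)$ with $\|g\|_2\le1$, and let $n\ge2$. There exists $D\in\CC_n^+$ such that
$$
\max_{C\in\CC}\rho_g(C)-\rho_g(D)\le\frac{K}{n\sqrt{\log n}}.
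$$
\end{theo}
\noindent{\bf Proof: }
Let $\mu$ be the measure of a maximizing copula and $w(u,v)=\int_u^1\!\int_v^1g$. By (\ref{eqparts}), $\mu$ is an optimal transport plan for the continuous cost $-w$. The support of an optimal plan for a continuous cost on a compact set is cyclically monotone (\cite{GM}, Theorem 2.3). For two points $x=(u,v)$ and $x'=(u',v')$ of the support, this means that
\begin{equation}
\label{eqmono}
\Delta(x,x'):=w(u,v)+w(u',v')-w(u,v')-w(u',v)=\int_u^{u'}\!\!\int_v^{v'}g\ \ge0 .
\end{equation}
We look for a partition into at most $n$ rectangles such that $\Delta$ is small on all those carrying mass.

Put $b=32$. For $j,k\ge0$, let $\RR_{j,k}$ be the regular partition of $I^2$ into rectangles of size $b^{-j}\times b^{-k}$, called cells. The children of $R\in\RR_{j,k}$ are the $b^2$ cells of $\RR_{j+1,k+1}$ that it contains. A cell is occupied if $\mu(R)>0$. Denoting areas by $|\cdot|$, define
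$$
a_R=\frac1{|R|}\iint_Rg,\qquad
\varepsilon_R=\frac1{|R|}\sup_{Q\subset R}\left|\iint_Q(g-a_R)\right|,
$$
where $Q$ runs over the products of two intervals. Note that the cells of area $b^{-m}$ form $m+1$ different partitions. The point of the first two steps is that their bounds do not grow with $m$.

\medskip\noindent{\it Step 1. For all $m\ge0$,}
\begin{equation}
\label{eqeps}
\sum_{|R|=b^{-m}}|R|\,\varepsilon_R^2\le16 .
\end{equation}
Let $E_j$ be the operator of averaging over the intervals of the regular partition of $I$ with step $b^{-j}$. The differences $\nabla_j=E_{j+1}-E_j$ are mutually orthogonal projections. A superscript indicates the variable on which an operator acts. On a cell $R=A\times A'\in\RR_{j,k}$ we have, in $L^2$,
$$
g-a_R=\sum_{s\ge0}\nabla^{u}_{j+s}g+\sum_{s\ge0}E_j^{u}\nabla^{v}_{k+s}g .
$$
Therefore, for $Q=T\times T'\subset R$,
$$
\iint_Q(g-a_R)=\sum_{s\ge0}\left\langle\nabla^u_{j+s}g,\,\nabla_{j+s}\mathbf{1}_T\otimes\mathbf{1}_{T'}\right\rangle+\sum_{s\ge0}\left\langle\nabla^v_{k+s}g,\,E_j\mathbf{1}_T\otimes\nabla_{k+s}\mathbf{1}_{T'}\right\rangle .
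$$
The function $\mathbf{1}_T$ is nonconstant on at most two intervals of the partition with step $b^{-j-s}$, and its variance on each is at most $1/4$. Hence $\|\nabla_{j+s}\mathbf{1}_T\|_2^2\le b^{-s}|A|$, and similarly $\|\nabla_{k+s}\mathbf{1}_{T'}\|_2^2\le b^{-s}|A'|$. Both tensor products are thus supported in $R$ with squared norm at most $b^{-s}|R|$. This gives
$$
|R|^{1/2}\varepsilon_R\le\sum_{s\ge0}b^{-s/2}\left(\|\nabla^u_{j+s}g\|_{L^2(R)}+\|\nabla^v_{k+s}g\|_{L^2(R)}\right).
$$
Since $\sum_sb^{-s/2}\le2$, the Cauchy--Schwarz inequality yields
$$
\sum_{R\in\RR_{j,k}}|R|\,\varepsilon_R^2\le4\sum_{s\ge0}b^{-s/2}\left(\|\nabla^u_{j+s}g\|_2^2+\|\nabla^v_{k+s}g\|_2^2\right).
$$
Summing over $j+k=m$ and using orthogonality proves (\ref{eqeps}).

\medskip\noindent{\it Step 2. The sum $\Sigma_m$ of $|R|a_R^2$ over the occupied cells of area $b^{-m}$ is bounded by an absolute constant.}

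Let $R$ be occupied. Each child $R'$ satisfies $|a_{R'}|\le|a_R|+b^2\varepsilon_R$. If $|a_R|\le b^2\varepsilon_R$, the sum of $|R'|a_{R'}^2$ over the children is at most $4b^4|R|\varepsilon_R^2$.

Suppose next that $a_R>b^2\varepsilon_R$. Then $\iint_Qg>0$ for each rectangle $Q\subset R$ with $|Q|\ge b^{-2}|R|$. Index the children by their column and row. Two children with indices $(p,q)$ and $(p+s,q-s)$, $s\ge2$, cannot both be occupied. Indeed, they would contain two points of the support with $u<u'$ and $v>v'$ spanning such a rectangle $Q$, contrary to (\ref{eqmono}). So each of the $2b-1$ antidiagonals contains at most two occupied children. If $a_R<-b^2\varepsilon_R$, the same argument applies to the diagonals. In both cases at most $4b$ children are occupied, each with $|a_{R'}|\le2|a_R|$. They contribute at most $16b^{-1}|R|a_R^2=|R|a_R^2/2$.

Every occupied cell of area $b^{-m-2}$ is a child of an occupied cell of area $b^{-m}$, unless it belongs to $\RR_{0,m+2}$ or $\RR_{m+2,0}$. By Jensen's inequality, each of these two partitions contributes at most $1$. In view of (\ref{eqeps}),
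$$
\Sigma_{m+2}\le\tfrac12\Sigma_m+64b^4+2 .
$$
As $\Sigma_0\le1$ and $\Sigma_1\le2$, we obtain $\Sigma_m\le128b^4+4$ for all $m$.

\medskip\noindent{\it Step 3. Choice of the partition.}

Let $\omega_R=|R|(|a_R|+\varepsilon_R)$ if $R$ is occupied, and $\omega_R=0$ otherwise. For $x,x'$ in an occupied cell, $|\Delta(x,x')|\le\omega_R$. By the first two steps and a geometric summation, there is an absolute constant $K_0$ such that
$$
\sum_{|R|\le b^{-m}}\omega_R^2\le K_0\,b^{-m},\qquad m\ge0 .
$$
Fix $m$. The $m+1$ families $\mathcal{T}_j=\bigcup_{s\ge0}\RR_{j+s,m-j+s}$, $0\le j\le m$, are disjoint. On one of them, the sum of the $\omega_R^2$ is at most $K_0b^{-m}/(m+1)$. This family $\mathcal{T}_j$ contains at most $b^m$ cells with
$$
\omega_R>\eta:=b^{-m}\sqrt{K_0/(m+1)} .
$$
Start from $\RR_{j,m-j}$. As long as the partition contains a cell with $\omega_R>\eta$, replace this cell by its children. There are at most $b^m$ replacements. We end with at most $b^m+(b^2-1)b^m=b^{m+2}$ cells, all satisfying $\omega_R\le\eta$.

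For each occupied cell $R$ of this partition, let $\mu_R^1$ and $\mu_R^2$ be the margins of $\mu$ conditioned on $R$. The measure $\nu=\sum_R\mu(R)\,\mu_R^1\otimes\mu_R^2$ has the same margins as $\mu$. It defines a copula $D\in\CC^+_{b^{m+2}}$, and
$$
\int w\,d(\mu-\nu)=\sum_R\frac1{2\mu(R)}\int_R\int_R\Delta(x,x')\,d\mu(x)\,d\mu(x')\le\frac\eta2 .
$$
If $n\ge b^2$, choose $m$ with $b^{m+2}\le n<b^{m+3}$ and apply (\ref{eqparts}). If $n<b^2$, the copula $uv$ loses at most $3$, since $|C-uv|\le1/4$, and it suffices to enlarge $K$.\hfill$\Box$

\medskip
The two theorems combine into our main result.

\begin{coro}
\label{coromain}
For all $n\ge2$,
$$
\frac{\kappa}{n\sqrt{\log n}}\le\sup_{|g|\le1}\delta_n(g)=\sup_{C\in\CC}\bar\sigma_n(C)\le\frac{K}{n\sqrt{\log n}},
$$
and
$$
\frac{\kappa}{n\sqrt{\log n}}\le\sup_{C\in\CC}\sigma_n(C)\le\frac2n .
$$
The bounds on the suprema of $\bar\sigma_n$ and $\sigma_n$ remain valid when $C$ is restricted to exchangeable and jointly symmetric copulas.
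\end{coro}
\noindent{\bf Proof: }
The set $\MM_n$ is convex in $L^1(I^2)$, so the Hahn--Banach theorem gives
$$
\bar\sigma_n(C)=\sup_{|g|\le1}\Big[\rho_g(C)-\sup_{D\in\MM_n}\rho_g(D)\Big].
$$
The inner supremum may be taken over $\CC_n$, because $\rho_g$ is affine. Taking the supremum over $C$ yields the equality. The upper bounds come from Theorem \ref{theoup} and Proposition \ref{propbasic}{\bf(i)}.

For the lower bounds, let $L$ be the smallest even integer with $L\ge250$ and $P_L\ge16n$. Then $4^{L-1}\le N\le\max(P_{250},400n)$, so that $N\sqrt L\le Kn\sqrt{\log n}$. It remains to apply Theorem \ref{theolow} and, for the last assertion, Proposition \ref{proplat}{\bf(iv)}.\hfill$\Box$

\medskip
Thus, to approach every copula within a normalized volume $\varepsilon$, a number of products of order $\varepsilon^{-1/2}$ is enough if negative mass is tolerated (Proposition \ref{propbasic}{\bf(ii)}). If the approximation has to be a copula, the number required is $\varepsilon^{-1+o(1)}$.

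\section{Concepts of dependence}
\label{secdep}

We now ask which positive dependence properties of the target restore the rate $n^{-2}$. The concepts considered in \cite{AG} are the following, written for a pair $(U,V)$ with distribution $C$ (see \cite{NELSEN}, Section 5.2).
\begin{itemize}
\item PFD (positive function dependence): $\mathrm{Cov}(f(U),f(V))\ge0$ for all bounded measurable $f$, and hence, by truncation, whenever the covariance exists.
\item PQD (positive quadrant dependence): $C(u,v)\ge uv$.
\item LTD (left tail decreasing): $P(V\le v\mid U\le u)$ is nonincreasing in $u$.
\item RTI (right tail increasing): $P(V>v\mid U>u)$ is nondecreasing in $u$.
\item LCSD (left corner set decreasing): $C$ is TP2, that is, $C(u,v)C(u',v')\ge C(u,v')C(u',v)$ for $u\le u'$ and $v\le v'$.
\item RCSI (right corner set increasing): the copula of $(1-U,1-V)$ is TP2.
\item SI (stochastically increasing): $C(\cdot,v)$ is concave for all $v$.
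\item TP2 density: $C$ has a density which is TP2.
\end{itemize}
A TP2 density implies SI. Besides, LCSD implies LTD, RCSI implies RTI, and each of these implies PQD.

\begin{theo}
\label{theodep}\hfill
\begin{description}
\item[(i)] If $C$ is SI, then $\sigma_n(C)\le3/(2n^2)$. For each $n$, there is a copula $C$ with TP2 density such that $\bar\sigma_n(C)\ge1/(48n^2)$.
\item[(ii)] There is an absolutely continuous, exchangeable and radially symmetric copula $C$ which is PFD, PQD, LTD, RTI, LCSD and RCSI, and such that, for all sufficiently large $n$,
$$
\sigma_n(C)\ge\bar\sigma_n(C)\ge\frac{\kappa}{n(\log n)^{22}} .
$$
\end{description}
\end{theo}
\noindent{\bf Proof: }

\noindent{\bf(i)} If the slope of a concave function drops by $\lambda$ on an interval of length $1/n$, the area between its graph and its chord is at most $\lambda/(8n^2)$. The slope of $C(\cdot,v)$ drops by at most $1$ on $I$. With $n$ strips, we thus have $d(C,\mathcal{I}_1C)\le3/(2n^2)$.

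Next, the band $|u-v|<1/(6n)$ is covered by three cyclic diagonals of the $6n\times6n$ grid. By Proposition \ref{proptrace}, its mass under any $D\in\MM_n$ is at most $1/2$. Example \ref{excheck} then gives $d(M,D)\ge1/(12n^2)$. The copula $M_{4n}$ has a TP2 density and is at distance $1/(16n^2)$ from $M$, which proves the second assertion.

\medskip\noindent{\bf(ii)} We insert small copies of the lattice copulas in the Farlie--Gumbel--Morgenstern copula $C_0(u,v)=uv+u(1-u)v(1-v)$. Its density $c_0$ takes values in $[0,2]$, and $c_0\ge3/4$ on the square $\Omega=[1/4,3/4]^2$.

\medskip\noindent{\it Construction.}
For all even $L\ge10$, choose intervals $A_L$ and $B_L$ of length $L^{-2}$, all disjoint and contained in $[1/4,1/2]$. This is possible since their total length is at most $1/8$. The density of $H_L$ can be written $N\sum_{i=1}^N\mathbf{1}_{T_i}(u)\mathbf{1}_{T'_i}(v)$, where $(T_i)$ and $(T'_i)$ are partitions of $I$ into intervals modulo $1$ of length $1/N$. Identify $A_L$ and $B_L$ with $I$ by increasing affine maps. Let $Z_{L,i}$ be the union of the copy of $T_i$ in $A_L$ and the copy of $T'_i$ in $B_L$. These sets divide $Z_L=A_L\cup B_L$ into $N$ parts of equal measure. Put
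$$
q_L(u,v)=N\sum_{i=1}^N\mathbf{1}_{Z_{L,i}}(u)\mathbf{1}_{Z_{L,i}}(v)-\mathbf{1}_{Z_L}(u)\mathbf{1}_{Z_L}(v),
$$
and $q(u,v)=\sum_L[q_L(u,v)+q_L(1-u,1-v)]$. The terms have nonoverlapping supports. Thus $q\ge-1$, $q$ vanishes outside $\Omega$, and its integral in either variable is zero. With $\alpha=2^{-11}$, the function
$$
c=c_0+\alpha q
$$
is the density of an exchangeable and radially symmetric copula $C$.

\medskip\noindent{\it Dependence properties.}
For bounded $f$, the Cauchy--Schwarz inequality gives
$$
\iint q_L(u,v)f(u)f(v)\,du\,dv=N\sum_{i=1}^N\Big(\int_{Z_{L,i}}f\Big)^2-\Big(\int_{Z_L}f\Big)^2\ge0 .
$$
The same holds for the reflected terms. Since $c_0-1=(1-2u)(1-2v)$, the copula $C$ is PFD.

Write $\partial_uC=\int_0^vc(u,y)\,dy$ and $\partial_vC=\int_0^uc(x,v)\,dx$. These functions and $C$ take values in $[0,1]$. By the properties of $q$, they differ from their analogues for $C_0$ by at most $\alpha$ on $\Omega$, and coincide with them outside $\Omega$. In particular $C>0$ on $(0,1]^2$. A direct computation gives $C_0c_0-\partial_uC_0\,\partial_vC_0=u^2v^2$. As $c\ge c_0-\alpha$, we have on $\Omega$
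$$
Cc-\partial_uC\,\partial_vC\ge u^2v^2-5\alpha\ge2^{-8}-5\alpha>0 .
$$
The left-hand side is therefore nonnegative almost everywhere on $I^2$. Hence, for almost every $u$, the locally absolutely continuous function $v\mapsto\partial_uC(u,v)/C(u,v)$ is nondecreasing on $(0,1]$. Integrating in the first variable shows that $C(u',v)/C(u,v)$ is nondecreasing in $v$ for $0<u\le u'$. So $C$ is LCSD, and it is RCSI by radial symmetry. The three remaining properties follow.

\medskip\noindent{\it A test function.}
Let $L$ be large and let $t$ be the smallest integer such that $4^t\ge2L^2$. Then $t<L/2$, and $r=5^{t-1}$ satisfies $r^2\le64^{t-1}\le8L^6$. Choose a smooth $1$-periodic function $\chi$ with values in $[0,1]$, equal to $1$ within distance $L^{-2}/2$ of $\ZZ$ and to $0$ beyond distance $L^{-2}$, with $|\chi'|\le KL^2$ and $|\chi''|\le KL^4$. On $I^2$, define $f_j=\chi(\ell_j)$ and
$$
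F=f_t-\sum_{j=t}^{L-t-1}f_j(1-f_{j+1}).
$$
This function has four properties.
\begin{description}
\item[(a)] $F=1$ on $S_{1/2}$. Indeed, on this set and for $t\le j\le L-t$, we have $\dist(\ell_j,\ZZ)\le(P_j+P_{L-j})/(2N)\le4^{-t}\le L^{-2}/2$.
\item[(b)] $F\le\mathbf{1}_{S_r}$. Summing the inequalities $f_t\cdots f_j-f_t\cdots f_{j+1}\le f_j(1-f_{j+1})$ gives $F\le f_t\cdots f_{L-t}$, and Proposition \ref{proplat}{\bf(iii)} applies.
\item[(c)] $\iint|F|\le2/L$. Each $\ell_j$ is uniform modulo $1$ under Lebesgue measure, so each of the at most $L$ terms has integral at most $2L^{-2}$.
\item[(d)] $F$, $\partial_uF$, $\partial_vF$ and $\partial_{uv}F$ are bounded by $KL^5N$ in absolute value. This follows from the bounds on $\chi'$ and $\chi''$, since (\ref{eqprod}) gives $P_iP_{L-j}\le2N$ for the indices involved, which satisfy $|i-j|\le1$.
\end{description}
Fix a smooth function $\zeta$ with values in $[0,1]$, compactly supported in $(0,1)^2$ and equal to $1$ on $[1/8,7/8]^2$. The margins of $H_L$ being uniform, $\int\zeta\,d\mu_{H_L}\ge1/2$. Let $w$ be the copy of $\zeta F$ on $A_L\times B_L$, extended by zero. It is smooth, and $|\partial_{uv}w|\le KL^9N$ by {\bf(d)}.

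\medskip\noindent{\it The lower bound.}
The square $A_L\times B_L$ has area $L^{-4}$. On it, $c$ is the sum of $c_0-\alpha\in[0,2]$ and of the copy of $\alpha N\mathbf{1}_{S_{1/2}}$. From {\bf(a)} and {\bf(c)},
$$
\int w\,d\mu_C\ge L^{-4}\left(\frac\alpha2-\frac4L\right).
$$
Let $D\in\MM_n$ with $L^9n\le N$. By Proposition \ref{proplat}{\bf(ii)}, the copy of $S_r$ is a union of $4r^2$ sets to which Proposition \ref{proptrace} applies with $h=L^{-2}/N$. So {\bf(b)} yields
$$
\int w\,d\mu_D\le\frac{4r^2n}{L^2N}\le L^{-4}\,\frac{32}{L}.
$$
For large $L$, the difference of the two integrals is at least $\alpha L^{-4}/4$. By (\ref{eqparts}) and the bound on $\partial_{uv}w$, we obtain $d(C,D)\ge\kappa/(L^{13}N)$.

Given a large $n$, take the smallest even $L\ge10$ such that $P_L\ge L^9n$. It tends to infinity with $n$, and its minimality gives $4^{L-1}\le N\le25L^9n$. Hence $L\le K\log n$, and the announced bound follows.\hfill$\Box$

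\medskip
Together with Proposition \ref{propbasic}{\bf(i)}, this determines the exponent of the worst-case rate under each of the eight concepts. The results are gathered in Table \ref{tabrates}.

\section{Conclusion and further work}

Adding generators to the family of \cite{AG} closes the gap in Spearman's Rho at the rate $n^{-2}$, but this rate is not representative of the approximation power of the family. Over all weights bounded by one, the exact worst-case rate is $1/(n\sqrt{\log n})$, and generators of arbitrary signs give no better order than mixtures of product laws. Among the dependence concepts of \cite{AG}, only SI and the TP2 density property guarantee the faster rate.

Two logarithmic gaps remain. Without mixtures, we have only located $\sup_C\sigma_n(C)$ between the orders $1/(n\sqrt{\log n})$ and $1/n$. Besides, no attempt has been made to optimize the power $22$ in Theorem \ref{theodep}. Finally, the densities of the lattice copulas are not uniformly bounded, and it would be of interest to find the rate for targets whose density is bounded by a fixed constant.

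\begin{table}[h]
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{3.3cm}|p{3.1cm}|c|c|}
\hline
Targets & Approximations & Lower bound & Upper bound\\
\hline
All copulas & Form (\ref{defcop}), negative mass allowed & & $n^{-2}$\\
All copulas & $\MM_n$ & $n^{-1}(\log n)^{-1/2}$ & $n^{-1}(\log n)^{-1/2}$\\
All copulas & $\CC_n$ & $n^{-1}(\log n)^{-1/2}$ & $n^{-1}$\\
PFD, PQD, LTD, RTI, LCSD, RCSI & $\CC_n$ or $\MM_n$ & $n^{-1}(\log n)^{-22}$ & $n^{-1}$\\
SI, TP2 density & $\CC_n$ or $\MM_n$ & $n^{-2}$ & $n^{-2}$\\
\hline
\end{tabular}
\end{center}
\caption{Bounds on the worst-case normalized volume, up to constants, for large $n$.}
\label{tabrates}
\end{table}

\end{document}
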